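# A Short Proof of Identification for Surprisingly Popular Voting in Concentric Rank-Order Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The surprisingly popular (SP) algorithm looks for the ground truth in a poorly informed crowd by comparing votes with the voters' predictions of one another. Hosseini, Mandal and Puhan studied it for rankings drawn from a concentric mixture of $G$ Mallows models. Their main result is a condition under which the true ranking scores at least twice as high as any other. We give a proof of a few lines that computes the score exactly. The original statement leaves the prior unspecified. We prove it for the uniform prior and show that it fails for every other prior. For general priors we find the best possible factor in terms of the ratio between the smallest and largest prior probabilities. The same approach handles mixtures of Plackett-Luce models and gives a corrected sample complexity bound, which is tight in the worst case under the uniform prior.

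## 1 Introduction

Pooling many noisy opinions is an old way to learn a ground truth, but it can fail when few people are well informed. The surprisingly popular (SP) algorithm of Prelec, Seung and McCoy [PSM17] asks each person for a *vote* and a *prediction* of the other votes. It then rewards answers that occur more often than predicted. *SP-voting* [Hos+21; HMP24] applies this idea to rankings of $m$ alternatives.

Hosseini, Mandal and Puhan [HMP25] analyze SP-voting for a population of $G$ groups that perceive one true ranking with different amounts of noise. Their main result [HMP25, Lemma 2], on which their sample complexity bound rests, concerns Mallows noise. It says that an explicit condition on the groups makes the score of the ground truth at least twice that of any other ranking. (All statement numbers and remarks about [HMP25] refer to the arXiv version of November 2024.)

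Their argument places the score between two bounds adapted from [HMP24] and estimates each side. Those bounds discard the prior, although the conclusion depends on it. This leads to the following question.

> Is there a direct proof that the ground truth wins by a factor of two, and for which priors is this true?

### 1.1 Our Contributions

- **A short proof.** Under the uniform prior, the score of a ranking is $m!$ times its probability. The condition of [HMP25] makes the ground truth at least twice as probable as any other ranking. This is the whole proof (Lemmas 1 and 2), and it keeps the original condition and constant.
- **The role of the prior.** Read as a claim about all priors, the original statement is false. In fact, the uniform prior is the only one for which it holds (Example 1). For any prior $P$ we prove it with the sharp factor $(2+4\kappa)/(2+\kappa)$, where $\kappa=\min P/\max P$ (Lemma 3).
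- **Plackett-Luce mixtures.** We compute the exact margin under the uniform prior (Lemma 4).
- **Sample complexity.** The bound $O(m!\sqrt{m\log(m/\delta)})$ stated in [HMP25, Lemma 5] does not hold in general. We prove it when $m$ is large in terms of $\kappa$, $\delta$ and the fraction of experts. We also show that the worst-case order under the uniform prior is $m!\log(m!/\delta)$ (Lemmas 5 and 6).

### 1.2 Related Work

Prelec et al. [PSM17] proved that the SP algorithm is correct in the limit if the voters who observe the true answer assign it a higher posterior than all other voters do. See [Hos+21, Theorem 1] for the version for rankings. The Bayes identity behind their score is our Lemma 1, which we reprove for completeness. Hosseini et al. studied SP-voting with two Mallows groups and partial rankings in [HMP24], and with $G$ groups in [HMP25]. The two termwise estimates in (3) below are theirs. We know of no other proof of their result.

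Concentric mixtures of the Mallows model [Mal57] were studied by Collas and Irurozki [CI21]. Caragiannis, Procaccia and Shah [CPS14] introduced the *modal ranking* rule, which returns the most frequent ranking, and showed that it is correct in the limit under a wide class of noise models. Our proof amounts to noticing that SP-voting coincides with this rule under the uniform prior.

For other priors we combine Chebyshev's sum inequality with two ideas familiar from differential privacy. The triangle inequality bounds likelihood ratios, as for the exponential mechanism [MT07], and a two-point experiment is extremal under such a bound [KOV15]. The sample bounds use the standard Chernoff and second-moment methods.

## 2 Model

Let $A$ be a set of $m\ge2$ alternatives, $\mathcal L(A)$ the set of its $M=m!$ rankings, and $d$ the Kendall-Tau distance. The ground truth $\sigma^\star$ is drawn from a prior $P$. We write
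$$\kappa=\frac{\min_\rho P(\rho)}{\max_\rho P(\rho)},$$
so that $\kappa=1$ exactly when $P$ is uniform.

Given $\sigma^\star$, the $n$ voters observe independent rankings $\sigma_1,\dots,\sigma_n$ with distribution $f(\sigma)=\mathrm{Pr}_s(\sigma\mid\sigma^\star)$. These probabilities are positive in all our models. The unconditional probability of observing $\sigma$ is
$$q(\sigma)=\sum_\rho P(\rho)\,\mathrm{Pr}_s(\sigma\mid\rho).$$
A voter who observes $\sigma$ has posterior $\mathrm{Pr}_g(\rho\mid\sigma)=P(\rho)\mathrm{Pr}_s(\sigma\mid\rho)/q(\sigma)$. She votes for $\sigma$ and reports the prediction
$$h(\sigma'\mid\sigma)=\sum_\rho \mathrm{Pr}_s(\sigma'\mid\rho)\,\mathrm{Pr}_g(\rho\mid\sigma).$$

Let $N(\sigma)$ be the number of votes for $\sigma$, and let $S=\{\sigma:N(\sigma)>0\}$. The *prediction-normalized vote* and its empirical version are
$$\overline V(\sigma)=f(\sigma)\sum_{\sigma'\in\mathcal L(A)}\frac{h(\sigma'\mid\sigma)}{h(\sigma\mid\sigma')},\qquad 
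\widehat V(\sigma)=\frac{N(\sigma)}{n}\sum_{\sigma'\in S}\frac{h(\sigma'\mid\sigma)}{h(\sigma\mid\sigma')}.$$
The second sum runs over $S$ because $h(\cdot\mid\sigma')$ is reported only if someone votes for $\sigma'$. SP-voting returns a maximizer of $\widehat V$ over $S$.

## 3 Concentric Mixtures Models

We treat identification first and sample complexity afterwards. Both rest on one identity.

**Lemma 1** ([PSM17]). *We have $\overline V(\sigma)=f(\sigma)/q(\sigma)$. On $S$, the score $\widehat V(\sigma)$ is proportional to $N(\sigma)/q(\sigma)$.*

*Proof.* The quantity $q(\sigma)h(\sigma'\mid\sigma)=\sum_\rho P(\rho)\mathrm{Pr}_s(\sigma\mid\rho)\mathrm{Pr}_s(\sigma'\mid\rho)$ is symmetric in $\sigma$ and $\sigma'$. Hence $h(\sigma'\mid\sigma)/h(\sigma\mid\sigma')=q(\sigma')/q(\sigma)$. Now sum over $\sigma'$. ∎

### 3.1 The Concentric Mixture of Mallows Model

In this model (CMM) the groups have weights $p_g>0$ summing to one and dispersions $0\le\phi_1\le\dots\le\phi_G\le1$, with $\phi_G>0$. With the convention $0^0=1$,
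$$\mathrm{Pr}_s(\sigma\mid\rho)=k\big(d(\sigma,\rho)\big),\qquad k(t)=\sum_{g=1}^G\frac{p_g\,\phi_g^{\,t}}{Z(\phi_g)}, \tag{1}$$
where $Z(\phi)=\sum_\sigma\phi^{d(\sigma,\rho)}=\prod_{j=2}^m(1+\phi+\dots+\phi^{j-1})$ is the usual normalizing constant. The function $k$ is non-increasing and $Z$ is increasing. Since $d$ is symmetric, $\mathrm{Pr}_s(\sigma\mid\rho)$ sums to one over $\rho$ as well as over $\sigma$.

We can now prove the main result.

**Lemma 2** ([HMP25, Lemma 2], with the prior specified). *Let $1\le s<G$ and $\alpha=p_1+\dots+p_s$, and assume*
$$\frac{\alpha}{Z(\phi_s)}+\frac{1-\alpha}{Z(\phi_G)}\ \ge\ 2\left(\frac{\alpha\,\phi_s}{Z(\phi_1)}+\frac{(1-\alpha)\,\phi_G}{Z(\phi_{s+1})}\right). \tag{2}$$
*If $P$ is uniform, then $\overline V(\sigma^\star)\ge2\,\overline V(\tau)$ for every $\tau\ne\sigma^\star$.*

*Proof.* Here $q\equiv1/M$, so Lemma 1 gives $\overline V(\sigma^\star)=Mk(0)$ and $\overline V(\tau)\le Mk(1)$. Comparing term by term with (1),
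$$k(0)\ \ge\ \text{left side of (2)}\ \ge\ \text{right side of (2)}\ \ge\ 2k(1). \tag{3}$$
∎

For comparison, the argument in [HMP25] starts from
$$\frac{f(\sigma)}{\sum_\rho\mathrm{Pr}_s(\sigma\mid\rho)}\le\overline V(\sigma)\le\frac{f(\sigma)}{\min_\rho\mathrm{Pr}_s(\sigma\mid\rho)}.$$
When bounding $\overline V(\tau)$ from above, it uses the sum in place of the minimum and obtains $\overline V(\tau)\le k(1)$. That step is invalid, since $\overline V(\tau)=k(1)/q(\tau)>k(1)$ when $d(\tau,\sigma^\star)=1$. The proof above needs neither bound.

The next example shows that no other prior can replace the uniform one in Lemma 2.

**Example 1.** Take $G=2$, $\phi_1=0$, $\phi_2=1$ and $p_1=1/(M+1)$. Experts observe $\sigma^\star$, and everyone else observes a uniformly random ranking. Then $k(0)=2/(M+1)$ and $k(t)=1/(M+1)$ for $t\ge1$, and (2) holds with equality. Also $q(\sigma)=(1+P(\sigma))/(M+1)$, so
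$$\frac{\overline V(\sigma^\star)}{\overline V(\tau)}=2\cdot\frac{1+P(\tau)}{1+P(\sigma^\star)}\qquad(\tau\neq\sigma^\star).$$
If $P$ is not uniform, this is less than $2$ when $\sigma^\star$ maximizes $P$ and $\tau$ minimizes it.

The extreme dispersions are only a convenience. The parameters $\phi_1=\epsilon$, $\phi_2=1-\epsilon$ and $p_1/p_2=Z(\epsilon)/Z(1-\epsilon)$ also give equality in (2). By continuity, the ratio stays below $2$ for small $\epsilon>0$.

Lemma 2 does extend to all priors once the factor is allowed to depend on $\kappa$.

**Lemma 3.** *Let $\lambda=k(1)/k(0)$. For every CMM, every prior and every $\tau\neq\sigma^\star$,*
$$\overline V(\sigma^\star)\ \ge\ \frac{1+\kappa/\lambda}{1+\kappa\lambda}\;\overline V(\tau).$$
*In particular, (2) implies $\overline V(\sigma^\star)\ge\frac{2+4\kappa}{2+\kappa}\,\overline V(\tau)$. Both factors are attained, for every $m$ and $\kappa$.*

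This lemma and the remaining ones are proved in Appendix A. For priors of full support it has two consequences.

First, the factor two is restored if the constant $2$ in (2) is replaced by $1+1/\kappa$. Indeed, the comparison (3) then gives $1/\lambda\ge1+1/\kappa\ge 2$, so $1+\kappa/\lambda\ge2+\kappa\ge2(1+\kappa\lambda)$.

Second, identification itself does not need (2). Whenever $\phi_1<1$ we have $\lambda<1$, and $\sigma^\star$ is the unique maximizer of $\overline V$. Since $\overline V(\tau)=\mathrm{Pr}_g(\sigma^\star\mid\tau)/P(\sigma^\star)$, every such CMM satisfies the hypothesis of Prelec et al.

### 3.2 The Concentric Mixture of Plackett-Luce Model

In this model (CMPL), group $g$ has strengths $\theta_{g,1}\ge\dots\ge\theta_{g,m}>0$. Writing $\sigma(j)$ for the alternative in position $j$,
$$\mathrm{Pr}_s(\sigma\mid\rho)=\sum_{g=1}^Gp_g\prod_{j=1}^m\frac{\theta_{g,\rho^{-1}(\sigma(j))}}{\sum_{i\ge j}\theta_{g,\rho^{-1}(\sigma(i))}}.$$
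We do not need the dominance constraint that [HMP25] imposes between groups. Put $T_{g,j}=\sum_{i\ge j}\theta_{g,i}$, with $T_{g,m+1}=0$, and $B_g=\prod_{j=1}^m\theta_{g,j}/T_{g,j}$.

**Lemma 4.** *Define*
$$\lambda_{\rm PL}=\frac{1}{\sum_gp_gB_g}\ \max_{1\le j<m}\ \sum_gp_gB_g\,\frac{\theta_{g,j+1}+T_{g,j+2}}{\theta_{g,j}+T_{g,j+2}}.$$
*Then $\overline V(\sigma^\star)\ge(\kappa/\lambda_{\rm PL})\max_{\tau\ne\sigma^\star}\overline V(\tau)$, with equality if $P$ is uniform.*

Thus $\lambda_{\rm PL}\le\kappa/2$ suffices for the factor two, and under the uniform prior it is also necessary. This criterion replaces the two given in [HMP25]:

- The hypothesis of [HMP25, Lemma 4] asks an average of probabilities to be at least $2Q(\sigma^\star)/Q(\sigma^{\rm rev})$. Here $Q$ is a CMPL distribution centered at $\sigma^\star$, and $\sigma^{\rm rev}$ is the reverse of $\sigma^\star$. Since $\sigma^\star$ is a mode of $Q$ (Appendix A.2), this quantity is at least $2$, so that lemma holds vacuously.
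- [HMP25, Lemma 3] is false as printed. If $p_1=1/2$ and all strengths are equal, its hypothesis reads $1\ge2/m!$, yet $\overline V$ is constant.

### 3.3 Sample Complexity Bounds

We return to the CMM. By Lemma 1, only the vote counts have to concentrate. Logarithms are natural.

**Lemma 5.** *Let $\kappa>0$, $\lambda<1$ and $0<\delta<1$. For every ground truth, SP-voting returns it with probability at least $1-\delta$ if*
$$n\ \ge\ \frac{8\log(m!/\delta)}{\kappa^2(1-\lambda)^2\,k(0)}.$$
*Under (2), it suffices that*
$$n\ \ge\ \frac{32}{\kappa^2}\,\min\Big\{m!,\ \frac{2^{m-1}}{\alpha}\Big\}\,\log\frac{m!}{\delta}.$$

Since $\log(m!/\delta)\le m\log(m/\delta)$, this gives the bound $O(m!\sqrt{m\log(m/\delta)})$ of [HMP25, Lemma 5] whenever $\alpha\kappa^2m!\ge2^m\sqrt{m\log(m/\delta)}$. That covers all large $m$ when $\alpha$, $\kappa$ and $\delta$ are fixed. Some restriction is unavoidable, by the next lemma.

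**Lemma 6.** *Consider Example 1 with the uniform prior, and let $0<\delta\le1/2$. Any rule that recovers $\sigma^\star$ from the votes and predictions with probability at least $1-\delta$ needs*
$$n\ \ge\ \frac{m!}{2}\log\frac{m!}{8\delta}.$$

This exceeds every constant multiple of $m!\sqrt{m\log(m/\delta)}$, both as $\delta\to0$ and as $m\to\infty$ with the other parameter fixed. Under (2) and the uniform prior, the worst-case sample complexity is therefore $\Theta(m!\log(m!/\delta))$ for $\delta\le1/16$.

## 4 Discussion and Future Work

With Bayesian voters, the predictions serve only to divide each vote count by its prior probability $q$. The identification result of [HMP25] is therefore a statement about the mode of a Mallows mixture. In both concentric models the ground truth is already a most likely vote, so explaining the advantage of SP-voting over a misled crowd calls for models in which it is not.

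Two questions remain open here. We do not know the best dependence on $\kappa$ in Lemmas 4 and 5. We also have not treated partial rankings [HMP24], where Lemma 1 still applies but the proof of Lemma 3 does not carry over directly.

## Appendix A. Missing Proofs

### A.1 Proof of Lemma 3

Put $w_g=p_g/Z(\phi_g)$. For integers $a,b\ge0$ we have Chebyshev's inequality
$$k(0)k(a+b)-k(a)k(b)=\sum_{g<j}w_gw_j(\phi_g^a-\phi_j^a)(\phi_g^b-\phi_j^b)\ge0.$$
Let $a=d(\tau,\sigma^\star)$ and $x=k(a)/k(0)\le\lambda$. By the triangle inequality and the last display, every $\rho$ satisfies
$$\mathrm{Pr}_s(\tau\mid\rho)\ge k\big(a+d(\sigma^\star,\rho)\big)\ge x\,\mathrm{Pr}_s(\sigma^\star\mid\rho).$$
So the numbers $\mathrm{Pr}_s(\tau\mid\rho)-x\,\mathrm{Pr}_s(\sigma^\star\mid\rho)$ are nonnegative, and their sum over $\rho$ is $1-x$. The same holds with $\tau$ and $\sigma^\star$ exchanged. Weighting both families by $P$ gives
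$$q(\tau)-xq(\sigma^\star)\ \ge\ (1-x)\min P\ =\ \kappa(1-x)\max P\ \ge\ \kappa\big(q(\sigma^\star)-xq(\tau)\big),$$
that is,
$$\frac{q(\tau)}{q(\sigma^\star)}\ge\frac{x+\kappa}{1+\kappa x}. \tag{4}$$
By Lemma 1,
$$\frac{\overline V(\sigma^\star)}{\overline V(\tau)}=\frac{q(\tau)}{x\,q(\sigma^\star)}\ge\frac{1+\kappa/x}{1+\kappa x}\ge\frac{1+\kappa/\lambda}{1+\kappa\lambda}.$$
Under (2), the comparison (3), which does not involve the prior, gives $\lambda\le1/2$. This yields the second factor.

For sharpness, let every $\phi_g$ equal $\lambda$, and obtain $\tau$ from $\sigma^\star$ by swapping an adjacent pair. Let $P$ be proportional to $1$ on the rankings that order this pair as $\sigma^\star$ does, and to $\kappa$ on the rest. The first family of numbers above vanishes on the former rankings, and the second vanishes on the latter. Hence (4) is an equality, with $x=\lambda$. When $\lambda=1/2$, this model satisfies (2). ∎

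### A.2 Proof of Lemma 4

The probability $\mathrm{Pr}_s(\sigma\mid\rho)$ depends only on $\rho^{-1}\circ\sigma$, so it sums to one over $\rho$. Hence $\min P\le q\le\max P$. By Lemma 1, it remains to show that $\max_{\tau\ne\sigma^\star}f(\tau)=\lambda_{\rm PL}f(\sigma^\star)$.

Fix a group. Suppose that two adjacent alternatives in a ranking have strengths $u$ and $v$, in that order, and that the alternatives below them have total strength $T$. Swapping the two preserves the product of the numerators and changes one denominator from $v+T$ to $u+T$. It therefore multiplies the probability by $(v+T)/(u+T)$. If the pair was ordered against $\sigma^\star$, this factor is at least one in every group.

Consequently, sorting $\tau$ into $\sigma^\star$ by such swaps never decreases $f$. Thus $\sigma^\star$ is a mode. Stopping one swap early shows that the maximum over $\tau\ne\sigma^\star$ is attained by swapping some positions $j,j+1$ of $\sigma^\star$. Group $g$ gives that ranking probability
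$$B_g\,\frac{\theta_{g,j+1}+T_{g,j+2}}{\theta_{g,j}+T_{g,j+2}},$$
while $f(\sigma^\star)=\sum_gp_gB_g$. ∎

### A.3 Proof of Lemma 5

Fix $\tau\ne\sigma^\star$. Let $x=f(\tau)/f(\sigma^\star)$, let $r$ be the right side of (4), and put $\varepsilon=\kappa(1-\lambda)$. Then $0<r\le1$ and
$$r-x=\frac{\kappa(1-x^2)}{1+\kappa x}\ge\kappa(1-x)\ge\varepsilon.$$
The independent variables $X_i=\mathbf 1[\sigma_i=\tau]-r\,\mathbf 1[\sigma_i=\sigma^\star]$ therefore satisfy $|X_i|\le1$, $\mathbb EX_i\le-\varepsilon k(0)$ and $\mathbb EX_i^2\le2k(0)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{\varepsilon X_i/4}\le1-\varepsilon^2k(0)/8$. Markov's inequality gives
$$\Pr\big[N(\tau)\ge rN(\sigma^\star)\big]=\Pr\Big[\sum_iX_i\ge0\Big]\le e^{-n\varepsilon^2k(0)/8}\le\frac{\delta}{M}.$$
By a union bound, with probability at least $1-\delta$ this event occurs for no $\tau$. In that case $N(\sigma^\star)>0$, and (4) gives $N(\tau)/q(\tau)<N(\sigma^\star)/q(\sigma^\star)$ for every $\tau\neq\sigma^\star$. By Lemma 1, SP-voting returns $\sigma^\star$.

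Now assume (2). Then $\lambda\le1/2$ by (3), and $k(0)\ge1/M$ because $\sigma^\star$ is a mode. The right side of (2) is at least $2\phi_s$ times its left side, so $\phi_s\le1/2$. Hence $Z(\phi_s)\le2^{m-1}$ and $k(0)\ge\alpha/2^{m-1}$. Substituting these estimates gives the second bound. ∎

**Remark (sampled predictions).** In the variant analyzed in [HMP24], voter $i$ reports only one ranking drawn from $h(\cdot\mid\sigma_i)$. Under (2), $n=O(\kappa^{-2}\mu^{-2}\log(m!/\delta))$ voters suffice for this variant, where $\mu=k\big(\binom m2\big)$.

To see this, let $N(\sigma,\sigma')$ count the voters with vote $\sigma$ and prediction $\sigma'$. This count is binomial with mean $nf(\sigma)h(\sigma'\mid\sigma)\ge n\mu^2$. By the multiplicative Chernoff bound, with probability at least $1-\delta$ all $M^2$ counts, and hence all $N(\sigma)$, are within a factor $e^{\kappa/12}$ of their means. The empirical score
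$$\frac1n\sum_{\sigma'}N(\sigma')\,\frac{N(\sigma,\sigma')}{N(\sigma',\sigma)}$$
is then within a factor $e^{\kappa/4}$ of $\overline V(\sigma)$. Lemma 3 finishes the argument, since $e^{\kappa/2}<1+\kappa\le(2+4\kappa)/(2+\kappa)$ for $0<\kappa\le1$.

### A.4 Proof of Lemma 6

Predictions, whether exact or sampled, can be generated from the votes. We may therefore assume that the rule sees only the votes and is possibly randomized.

With probability $(1+1/M)^{-n}\ge e^{-n/M}$, no voter is an expert. Given this event, $\sigma^\star$ is uniform and independent of the votes, so the rule errs with probability at least $1-1/M\ge1/2$. Thus $\delta\ge e^{-n/M}/2$, which gives
$$n\ge M\log\frac1{2\delta}.$$

Next, let $v$ range over the $M^n$ vote profiles. The success probability is at least $1/2$ and at most $\frac1M\sum_v\max_\rho\Pr(v\mid\rho)$. Also $\sum_\sigma\mathrm{Pr}_s(\sigma\mid\rho)^2=(M+3)/(M+1)^2$ for each $\rho$. By Cauchy–Schwarz,
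$$\frac14\le\frac{M^n}{M^2}\sum_\rho\sum_v\Pr(v\mid\rho)^2=\frac1M\left(1+\frac{M-1}{(M+1)^2}\right)^{n}\le\frac{e^{n/M}}{M}.$$
Hence $n\ge M\log(M/4)$. Averaging the two lower bounds on $n$ proves the lemma. ∎
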